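# Stratified Core Sampling: Order-Optimal Numbers of Waves and Adaptation Costs in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the estimation of the mean of $K$ strata of bounded vectors, with error measured in an arbitrary norm. The benchmark is an oracle that knows the population and uses the best fixed allocation of $B\ge K$ samples. We show that $O(B)$ samples, drawn with or without replacement in $2\lceil\log_2K\rceil$ waves, give an unbiased estimate whose expected error is at most a universal multiple of the oracle's error plus $O(D\,T(K)/B)$. Here $D$ is the weighted sum of the known stratum widths, and $T(K)$ is the largest expected norm of a randomly signed sum of $K$ unit vectors. With a fixed number $r$ of waves, $O(K^{1/r}B)$ samples suffice, with constants depending on $r$.

We prove matching lower bounds against all estimators, for equally weighted strata sampled with replacement. In the maximum norm of sufficiently high dimension, $O(B)$ samples require order $\log K$ waves, and $r$ waves require order $K^{1/r}B$ samples. For large $K$ and $B\ge2K$, the additive term is necessary in every nonzero normed space. The method treats the empirical error as a cooperative game between the strata, and allocates samples according to its core.

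**KEYWORDS**

Stratified Random Sampling; Neyman Allocation; Rounds of Adaptivity; Rademacher Type; Core of a Cooperative Game

## 1. Introduction

A stratified survey samples each part of a population separately and combines the results with known weights. Often the quantity of interest is a vector. A poll may need many answers to be accurate at once, or an entire income distribution, or the error rates of every classifier in a family. Each purpose defines a norm, and each norm has its own best allocation of samples between the strata.

That allocation depends on the unknown population. For scalar data, the usual remedy is a pilot survey that estimates the variances, followed by Neyman allocation. This works because a variance predicts the error at every sample size. In a general norm, a small sample may reveal nothing about the sample size at which a stratum's error starts to fall.

In this paper we determine how many waves of sampling are needed to overcome this difficulty, and how much accuracy must be lost. Let $\mathrm{OPT}(B)$ be the error of the stratified mean under the best fixed allocation of $B$ samples. For strata of known bounded width we prove three results.

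1. **A method for every norm (Theorem 4.5).** With $2\lceil\log_2K\rceil$ waves and at most $96B$ samples, the error is at most $14\,\mathrm{OPT}(B)+C\,D\,T(K)/B$. With $r$ waves, $24rK^{1/r}B$ samples give the same bound with $7r$ in place of $14$.
2. **The number of waves is optimal (Theorem 5.1).** In a maximum norm of very high dimension, any $r$-wave method with such a guarantee needs order $K^{1/r}B$ samples. A single pilot therefore costs a factor $\sqrt K$, and a constant factor requires order $\log K$ waves.
3. **The additive term is optimal in each normed space (Theorem 5.2).** For large $K$ and $B\ge 2K$, no method using $O(B)$ samples improves its order. It is $D\sqrt K/B$ in every Hilbert space, and $DK/B$ in $\ell_1$.

Both lower bounds are for equal weights and sampling with replacement. The first and third results extend to every moment of the error.

Section 2 reviews earlier work and Section 3 provides lemmas. Section 4 derives an empirical bound and the sampling method. Section 5 proves the lower bounds, and Section 6 applies the method to the Shapley value. Sections 7 and 8 discuss the results and conclude.

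## 2. Background

Neyman allocation [1] assumes that the stratum variances are known. For scalar data they can be learned during sampling [2–5]. In particular, Carpentier and Munos [3] find the minimax pseudo-regret up to logarithms, Zhao [4] studies designs with several stages, and Morikawa, Pervin and Kim [5] treat finite populations. Heinrich [6] uses a two-stage rule for scalar means over mixed-norm classes.

Other objectives include the largest variance of several estimated means [7], $p$-norms of these variances [8], and particular distances between discrete distributions [9]. These methods estimate the parameters of an explicit formula for the risk, or for an approximation to it. They typically approach their benchmark with leading constant one, which we do not claim. We know of no published work that determines the number of waves, or the additive cost, for a general norm.

Our starting point is the work of Burgess and Chapman [10]. They build on empirical Bernstein bounds [11,12] to obtain a bound for stratified sampling, and choose each sample to reduce it. Their experiments suggest that this competes with Neyman allocation, except when a stratum contains rare events. They also extend the bound to Euclidean vectors by a union bound over coordinates. For a single population, dimension-free empirical Bernstein bounds are now known in smooth Banach spaces [13].

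Several of our ingredients are classical.

- Our measure of error is an empirical Rademacher average [14] of paired differences, much as in half-sample replication [15]. We analyse it with a ghost sample [16] and Talagrand's inequality [17].
- Rademacher type is known to govern worst-case Monte Carlo rates in Banach spaces [18,19]. Here it governs the cost of adaptation.
- The link between cores and fractional covers is the Bondareva–Shapley theorem [20], and subgradient shares are used in risk allocation [21].
- Charging expenditure to an unknown optimum is familiar from covering algorithms [22]. Our lower bound on waves is in the spirit of online bidding [23] and round elimination [24].

## 3. Preliminaries

Throughout, $E$ is a nonzero real normed space, $p\ge1$ is fixed, $\bar p=\lceil p\rceil$, and $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$. The letters $C,c$ denote positive universal constants unless stated otherwise. For independent uniform signs $\varepsilon_j$, define
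$$\varphi(z_1,\dots,z_k)=\Big\|\sum_j\varepsilon_jz_j\Big\|_{L_p},\qquad T(k)=\sup_{\|v_1\|,\dots,\|v_k\|\le1}\varphi(v_1,\dots,v_k).$$
The abstract and introduction use $p=1$.

### 3.1. Fundamental results

The function $\varphi$ is a norm on $E^k$. It satisfies *contraction*: $\varphi((s_jz_j)_j)\le\varphi(z)$ whenever all $|s_j|\le1$, because a convex function on a cube is largest at a vertex. Consequently $T$ is nondecreasing and subadditive.

**Lemma 3.1 (Growth of $T$).** *For $0\le j\le k$ and $k\ge1$,*
$$T(j)\le\sqrt{6j/k}\;T(k),\qquad k\min(k,\bar p)\le24\,T(k)^2.$$

*Proof.* For $j\ge1$, repeat each of $j$ vectors $a=\lfloor k/j\rfloor\ge k/(2j)$ times. A sum $G$ of $a$ signs is symmetric, and $\mathbb E|G|\ge(\mathbb EG^2)^{3/2}/(\mathbb EG^4)^{1/2}\ge\sqrt{a/3}$. Jensen's inequality, applied to the magnitudes of these sums, gives $T(k)\ge\sqrt{a/3}\,T(j)$.

Now take $j=\min(k,\bar p)$. All $j$ signs agree with probability at least $2^{-p}$, so $T(j)\ge j/2$. The second claim follows from the first. □

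We use two published inequalities without proof.

**Lemma 3.2 (Convex distance [17]).** *Let $\sigma$ be uniform on $\{0,1\}^k$, and let $\mathcal A\subseteq\{0,1\}^k$ be nonempty. Put*
$$d(\sigma,\mathcal A)^2=\min_\nu\sum_j\nu\{\sigma':\sigma'_j\ne\sigma_j\}^2,$$
*where $\nu$ ranges over probability measures on $\mathcal A$. Then $\mathbb P(\mathcal A)\,\mathbb P(d(\sigma,\mathcal A)^2>u)\le e^{-u/4}$.*

**Lemma 3.3 (Vector Bernstein inequality, moment form [18,25]).** *Let $Z$ be a sum of independent centred random vectors $Z_j$ with $\|Z_j\|\le b$ and $\sum_j\mathbb E\|Z_j\|^2\le V$. Then*
$$\|Z\|_{L_p}\le\mathbb E\|Z\|+C\big(\sqrt{pV}+pb\big).$$

### 3.2. The error game

The next lemma divides a Rademacher average among blocks of vectors, so that no group of blocks is charged more than its own average.

**Lemma 3.4 (Core and covers).** *Given $K$ blocks of vectors, let $f(S)$ be the value of $\varphi$ on the blocks indexed by $S$.*

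(a) *For every $U$ there is a core vector $(x_i)_{i\in U}$, meaning that $x_i\ge0$, $\sum_{i\in U}x_i=f(U)$, and $\sum_{i\in S}x_i\le f(S)$ for all $S\subseteq U$.*

(b) *If $\alpha_t\ge0$ and $\sum_t\alpha_t\mathbf 1_{U_t}\ge\mathbf 1_U$, then $f(U)\le\sum_t\alpha_tf(U_t)$.*

*Proof.* Let $F(a)$ be the value of $\varphi$ when block $i$ is multiplied by $a_i$. This is a seminorm, so (b) follows from contraction and the triangle inequality.

For (a), let $x$ be a subgradient at $\mathbf 1_U$ of the restriction of $F$ to $\mathbb R^U$. Then $\langle x,a\rangle\le F(a)$, with equality at $a=\mathbf 1_U$. Finally, $x_i\ge f(U)-f(U\setminus\{i\})\ge0$. □

### 3.3. Comparing two samples

Put $\kappa=10/9$. The following lemma is the source of the term involving $T$.

**Lemma 3.5 (Swap bound).** *Let $z_j^0,z_j^1$ have norm at most $b$, and put $g(\sigma)=\varphi((z_j^{\sigma_j})_j)$. Let $\sigma$ be uniform and let $\bar\sigma$ be its complement. For every integer $u\ge1$, with probability at least $1-8e^{-u/4}$,*
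$$\max\{g(\sigma)-\kappa g(\bar\sigma),\ g(\bar\sigma)-\kappa g(\sigma)\}\le3b\,T(400u).$$

*Proof.* Write $w=b\,T(400u)$. Suppose that $d(\sigma,\mathcal A)^2\le u$, take a minimizing $\nu$, and put $s_j=\nu\{\sigma'_j\ne\sigma_j\}$. Then
$$(1-s_j)z_j^{\sigma_j}=\int\mathbf 1\{\sigma'_j=\sigma_j\}\,z_j^{\sigma'_j}\,d\nu(\sigma').$$
By convexity and contraction, $\varphi(((1-s_j)z_j^{\sigma_j})_j)\le\max_{\mathcal A}g$. At most $400u$ of the $s_j$ exceed $1/20$, so $\varphi((s_jz_j^{\sigma_j})_j)\le g(\sigma)/20+w$. Hence
$$0.95\,g(\sigma)\le\max_{\mathcal A}g+w.\tag{1}$$

Let $M$ be a median of $g$. With $\mathcal A=\{g\le M\}$, Lemma 3.2 and (1) give $\mathbb P(0.95g>M+w)\le2e^{-u/4}$.

Next take $\mathcal A=\{g<0.95M-w\}$. If this set is nonempty, (1) shows that every $\sigma$ with $g(\sigma)\ge M$ has $d(\sigma,\mathcal A)^2>u$. Thus $\mathbb P(\mathcal A)\le2e^{-u/4}$.

With the stated probability, both $g(\sigma)$ and $g(\bar\sigma)$ therefore lie in $[0.95M-w,\ (M+w)/0.95]$. The result follows because $0.95^{-2}\le\kappa$ and $0.95^{-2}+0.95^{-1}\le3$. □

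## 4. The Stratified Empirical Bound and Core Sampling Method

**Definition 4.1 (Problem context).** There are $K\ge2$ strata. Stratum $i$ is a finite list of vectors in $E$, with mean $\mu_i$, known weight $\tau_i>0$, and diameter at most a known width $D_i>0$. We estimate $\mu=\sum_i\tau_i\mu_i$, and write $D=\sum_i\tau_iD_i$.

If stratum $i$ is sampled without replacement, its size $N_i$ is known, and $X_{i,1},\dots,X_{i,N_i}$ is a uniformly random ordering of it. If it is sampled with replacement, we set $N_i=\infty$ and the $X_{i,j}$ are independent uniform draws. The sequences of different strata are independent. Taking a sample means reading an unread entry.

Let $\chi_{i,m}$ be the average of the first $m$ entries. For an integer $B\ge K$, define
$$\mathrm{OPT}(B)=\min\Big\{\Big\|\sum_i\tau_i(\chi_{i,m_i}-\mu_i)\Big\|_{L_p}:\ 1\le m_i\le N_i,\ \sum_im_i\le B\Big\},$$
and let $m^*$ be a minimizer. A *wave* is a batch of samples whose allocation is fixed before any of them is seen.

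Fix integers $r\ge2$ and $1\le\ell\le r$, and set
$$\rho=K^{1/\ell},\qquad\gamma=\frac r{r-\ell+1},\qquad P=\gamma\rho B,\qquad h=\Big\lceil\frac PK\Big\rceil,\qquad y_i^1=P\max\Big(\frac1K,\frac{\tau_iD_i}D\Big).$$
Let $\mathcal M$ be the set of $m\in(h\mathbb Z)^K$ with $m_i\ge y_i^1$ and $\sum_im_i\le5Kh$. For any vector $m$ of positive integers, call stratum $i$ *open* if $4m_i\le N_i$, and *closed* otherwise.

For $j\le N_i/4$, the *pilot* and *ghost* differences are
$$Y_{ij}=X_{i,4j-3}-X_{i,4j-2},\qquad Y'_{ij}=X_{i,4j-1}-X_{i,4j}.$$
The empirical error of a set $S$ of strata is
$$\Phi(m,S)=\varphi\big(\tau_iY_{ij}/m_i:\ i\in S\text{ open},\ j\le m_i\big).$$
Define $\Phi'$ in the same way from the ghost differences. We omit $S$ when it contains all strata.

A *run* chooses $m^1\le\dots\le m^r$ in $\mathcal M$, each determined by the earlier waves. In wave $t$ it reads the pilot pairs up to number $m_i^t$ in every stratum open under $m^t$. In the last wave, with $m=m^r$, it also does the following.

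- It reads every closed stratum in full, and sets $\hat\mu_i=\mu_i$.
- In every open stratum it reads $X_{i,4j-1}$ for $j\le m_i$, and calls their average $\xi_i$. It sets
$$\hat\mu_i=\frac{(\text{sum of the }2m_i\text{ pilot entries})+(N_i-2m_i)\,\xi_i}{N_i},$$
which is interpreted as $\xi_i$ when $N_i=\infty$.

The estimate is $\hat\mu=\sum_i\tau_i\hat\mu_i$. A run takes at most $4\sum_im_i^r$ samples.

### 4.1. Bound derivation

The bound is developed in three theorems. The first compares pilot and ghost errors over all allocations at once. The second relates ghost errors to true errors, and the third combines them. Put
$$\Lambda=48000\,\frac DP\,T(K+\bar p).$$

**Theorem 4.2 (Uniform comparison).** *Let $\Delta$ be the maximum of $0$, $\Phi(m,S)-\kappa\Phi'(m,S)$ and $\Phi'(m,S)-\kappa\Phi(m,S)$ over all $m\in\mathcal M$ and all $S$. Then $\|\Delta\|_{L_p}\le\Lambda$.*

*Proof.* Exchanging pilot and ghost pairs at any set of indices $(i,j)$ preserves the law of the data. For $m\in\mathcal M$, every vector in $\Phi$ or $\Phi'$ has norm at most $\tau_iD_i/m_i\le D/P$. We may therefore make independent random exchanges and apply Lemma 3.5, conditionally on the data, with $b=D/P$.

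There are at most $2^K\binom{5K}K\le e^{4K}$ pairs $(m,S)$. Take $u=20(K+\bar p)j$ for an integer $j\ge1$. By subadditivity, $3b\,T(400u)\le j\Lambda/2$. A union bound gives
$$\mathbb P(\Delta>j\Lambda/2)\le8e^{4K-5(K+\bar p)j}\le e^{-pj}.$$
So $2\Delta/\Lambda$ is stochastically dominated by $1+\mathcal E/p$, where $\mathcal E$ is standard exponential. Since $\|\mathcal E\|_{L_p}\le p$, the result follows. □

Let $\mathcal F$ be generated by the pilot pairs read in all $r$ waves, excluding the final census of closed strata. Define
$$\Psi(m,S)=\mathbb E[\Phi'(m,S)^p\mid\mathcal F]^{1/p},\qquad\delta=\mathbb E[\Delta^p\mid\mathcal F]^{1/p}.$$
Then $\|\delta\|_{L_p}\le\Lambda$. For every wave $t$ and every $\mathcal F$-measurable $S$, the quantity $\Phi(m^t,S)$ is $\mathcal F$-measurable. The conditional Minkowski inequality therefore gives
$$\Psi(m^t,S)\le\kappa\Phi(m^t,S)+\delta,\qquad\Phi(m^t,S)\le\kappa\Psi(m^t,S)+\delta.\tag{2}$$
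It also shows that $\Psi(m^t,\cdot)$ satisfies Lemma 3.4(b) for $\mathcal F$-measurable sets and weights.

**Theorem 4.3 (Ghost errors).** *For every run:*

(a) *If $m,m',S$ are $\mathcal F$-measurable and $m_i\ge m'_i$ on $S$, then $\Psi(m,S)\le\Psi(m',S)$.*

(b) *$\|\Psi(m^*)\|_{L_p}\le2\,\mathrm{OPT}(B)$.*

(c) *$\mathbb E[\hat\mu\mid\mathcal F]=\mu$ and $\mathbb E[\|\hat\mu-\mu\|^p\mid\mathcal F]^{1/p}\le\Psi(m^r)$.*

*Proof.* A run's decisions depend only on entries already read. Given $\mathcal F$, the other entries of each stratum are thus a uniform ordering of its remaining units, or independent draws if $N_i=\infty$. They are independent between strata and include all ghost entries. In particular, the ghost differences of a stratum are conditionally exchangeable, and their law is invariant under individual sign changes. Hence
$$\Psi(m,S)^p=\mathbb E\Big[\Big\|\sum_{i\in S\text{ open}}\frac{\tau_i}{m_i}\sum_{j\le m_i}Y'_{ij}\Big\|^p\ \Big|\ \mathcal F\Big].\tag{3}$$

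(a) An average of $m_i$ terms is the mean of the averages of its subsets of size $m_i'$. By exchangeability and Jensen's inequality, replacing $m_i$ by $m_i'$ in each summand of (3) cannot decrease it. By contraction, neither can adding the strata that are open only under $m'$.

(b) Take expectations in (3) at $m^*$. The sum there is the difference of two vectors, each distributed as $\sum_{i\text{ open}}\tau_i(\chi_{i,m_i^*}-\mu_i)$. Adding the independent centred errors of the other strata cannot decrease their $L_p$ norms.

(c) Write $m=m^r$ and consider an open stratum. Let $\nu_i$ be the mean of its $N_i-2m_i$ nonpilot units, and let $\xi'_i$ be the average of $X_{i,4j}$ over $j\le m_i$. Let $\mathcal G$ be generated by $\mathcal F$ and the entries forming all the $\xi_i$. Then
$$\hat\mu_i-\mu_i=\frac{N_i-2m_i}{N_i}(\xi_i-\nu_i),\qquad\mathbb E[\xi_i-\xi_i'\mid\mathcal G]=\frac{N_i-2m_i}{N_i-3m_i}(\xi_i-\nu_i).$$
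When $N_i=\infty$, both fractions are $1$ and $\nu_i=\mu_i$. Therefore
$$\hat\mu-\mu=\mathbb E\Big[\sum_{i\text{ open}}\Big(1-\frac{3m_i}{N_i}\Big)\frac{\tau_i}{m_i}\sum_{j\le m_i}Y'_{ij}\ \Big|\ \mathcal G\Big].$$
Sign symmetry gives unbiasedness. Jensen's inequality, sign symmetry and contraction give the bound. □

**Theorem 4.4 (Stratified empirical bound in any norm).** *For every run,*
$$\mathbb P\big(\|\hat\mu-\mu\|>e\kappa\,\Phi(m^r)+e^2\Lambda\big)\le2e^{-p}.$$

*Proof.* By Markov's inequality, each of the events $\|\hat\mu-\mu\|>e\Psi(m^r)$ and $\delta>e\Lambda$ has probability at most $e^{-p}$. Outside both, apply (2). □

### 4.2. Sampling in Waves Using the Core

After each wave, the method distributes a fixed amount $W$ of further sampling effort in proportion to a core vector of the empirical error. No stratum's effort may grow by more than a factor $\rho$ in one wave. When a stratum reaches this cap, it leaves the game until the next wave, and the core vector is recomputed.

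---

**Algorithm 1: Stratified core sampling**

Set $W=2P/r$. For $t=1,\dots,r$:

1. Put $m_i^t=h\lceil y_i^t/h\rceil$ and carry out wave $t$. If $t=r$, return $\hat\mu$.
2. Set $U=\{1,\dots,K\}$ and $g=0\in\mathbb R^K$.
3. While $\sum_ig_i<W$ and $\Phi(m^t,U)>0$:
   - Take a core vector $x$ of $\Phi(m^t,\cdot)$ on $U$.
   - Increase the $g_i$, $i\in U$, at rates $x_i$, until $\sum_ig_i=W$ or some $i\in U$ has $y_i^t+g_i=\rho y_i^t$.
   - Remove from $U$ every $i$ with $y_i^t+g_i=\rho y_i^t$.
4. Set $U_t=U$, $g^t=g$ and $y^{t+1}=y^t+g$.

---

Step 3 takes no samples and makes at most $K$ passes.

**Theorem 4.5 (Oracle inequality).** *In the context of Definition 4.1, Algorithm 1 uses $r$ waves and at most $24\gamma K^{1/\ell}B$ samples. Its estimate is unbiased, and*
$$\|\hat\mu-\mu\|_{L_p}\le7\gamma\,\mathrm{OPT}(B)+C\,\frac{D\,T(K+\bar p)}B.$$
*In particular:*

| Parameters | Waves | Samples at most | Factor on $\mathrm{OPT}(B)$ |
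|---|---|---|---|
| $\ell=\lceil\log_2K\rceil,\ r=2\ell$ | $2\lceil\log_2K\rceil$ | $96B$ | $14$ |
| $\ell=r$ | $r$ | $24rK^{1/r}B$ | $7r$ |

*Proof.* We have $\sum_iy_i^r\le2P+(r-1)W\le4P$. Since $P\ge K$,
$$\sum_im_i^r\le4P+Kh\le\min(5Kh,6P).$$
The algorithm is therefore a run, and it takes at most $24P$ samples.

Let $S_t=\{i:y_i^t\ge m_i^*\}$ be the strata that have caught up with the oracle by wave $t$. For $t<r$, put
$$\alpha_t=1-\frac1W\sum_{i\notin S_t}g_i^t\ \in[0,1].$$

*Step 1: effort spent on $S_t$ shows that $U_t$ has small error.* We claim that
$$\alpha_t\,\Phi(m^t,U_t)\le\Phi(m^t,S_t).\tag{4}$$
This is trivial if $\Phi(m^t,U_t)=0$. Otherwise all of $W$ is distributed, and $\alpha_t$ is the fraction that goes to $S_t$. In each pass the current set $U$ contains $U_t$. The fraction going to $S_t$ in that pass is therefore
$$\frac{\sum_{i\in S_t\cap U}x_i}{\Phi(m^t,U)}\le\frac{\Phi(m^t,S_t)}{\Phi(m^t,U_t)},$$
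by the core property and contraction. This proves (4).

Since $m_i^t\ge m_i^*$ on $S_t$, Theorem 4.3(a) gives $\Psi(m^t,S_t)\le\Psi(m^*)$. It also gives $\Psi(m^r,U_t)\le\Psi(m^t,U_t)$. Combining these with (2) and (4),
$$\alpha_t\Psi(m^r,U_t)\le\kappa\Phi(m^t,S_t)+\delta\le\kappa^2\Psi(m^*)+(\kappa+1)\delta.\tag{5}$$

*Step 2: little effort is spent outside the sets $S_t$.* If $i\notin S_t$, then $y_i^{t+1}<\rho m_i^*$. So stratum $i$ receives at most $\rho m_i^*$ in total over the waves in which it lies outside $S_t$. Hence
$$\sum_{t<r}(1-\alpha_t)\le\frac{\rho B}W=\frac{r-\ell+1}2.\tag{6}$$

*Step 3: the sets $U_t$ cover every stratum that never catches up.* Let $i\notin S_r$. Then $y_i^r<B$, whereas $y_i^1\ge\rho B/K=\rho^{1-\ell}B$. Each wave with $i\notin U_t$ multiplies $y_i$ by $\rho$, so there are at most $\ell-2$ such waves. Thus $i\in U_t$ for at least $r-\ell+1$ values of $t<r$. By (6),
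$$\sum_{t<r}\alpha_t\mathbf 1_{U_t}(i)\ge\frac{r-\ell+1}2=\frac r{2\gamma}.$$

Lemma 3.4(b) and (5) now give
$$\Psi(m^r)\le\Psi(m^r,S_r)+\frac{2\gamma}r\sum_{t<r}\alpha_t\Psi(m^r,U_t)\le(1+2\gamma\kappa^2)\Psi(m^*)+2\gamma(\kappa+1)\delta.$$
Taking $L_p$ norms and using Theorem 4.3(b,c),
$$\|\hat\mu-\mu\|_{L_p}\le(2+4\gamma\kappa^2)\,\mathrm{OPT}(B)+5\gamma\Lambda.$$
Finally, $2+4\gamma\kappa^2\le7\gamma$ and $\gamma/P\le1/B$. □

## 5. Lower Bounds

In this section $\tau_i=1/K$ and $D_i=1$, so $D=1$, and sampling is with replacement. Methods may be randomized and may use any estimator. All lists are replicated to a common length, so that their sizes reveal nothing.

### 5.1. The Number of Waves

The first construction uses strata whose difficulty remains hidden until enough samples have been taken.

**Theorem 5.1.** *Let $p=1$, let $J\ge r\ge1$ be integers, let $K\ge2^J$, and let $A,G\ge1$. For all sufficiently large $B$ there is a dimension $M$ with the following property. If a method with $r$ waves and at most $AB$ samples satisfies*
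$$\mathbb E\|\hat\mu-\mu\|\le G\,\big(\mathrm{OPT}(B)+K/B\big)\tag{7}$$
*for every population in $\ell_\infty^M$, then*
$$AG^2\ge c\,K^{1/J}\,\frac{J-r+1}{J+1}.$$

Since $T(K+1)\le2K$, Theorem 4.5 gives a guarantee of the form (7). Taking $J=r$ shows that its factor $K^{1/r}$ is optimal for fixed $r$ and $G$. Taking $J=2r$ shows that either $K<4^r$ or $AG^2\ge cK^{1/(2r)}/2$. Bounded $A$ and $G$ therefore force $r=\Omega(\log K)$.

*Proof.* Put
$$b=\lfloor K^{1/J}\rfloor\ge2,\qquad u=J-r+1,\qquad s=\Big\lceil\frac{20AB}{Kbu}\Big\rceil.$$
Take $B$ large enough that $s\le40AB/(Kbu)$, $K2^{-s}\le0.01$ and $GK/B\le1/(40K)$.

*The population.* Draw independent levels $\theta_i\in\{0,\dots,J\}$ with $\mathbb P(\theta_i\ge j)=b^{-j}$, and put $s_i=sb^{\theta_i}$. Let $Q=2sb^J+1$. Independently for each $i$, draw a uniform ordered basis $e_{i,1},\dots,e_{i,Q}$ of $\mathbb F_2^Q$. Let $V_i$ be the span of its first $2s_i$ vectors.

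Take $M=K2^Q$, with one block of coordinates for each stratum. For each $a\in V_i$, stratum $i$ contains the vector whose $i$th block is
$$\big(\tfrac12(-1)^{\langle a,z\rangle}\big)_{z\in\mathbb F_2^Q}$$
and whose other blocks are zero. We identify this vector with $a$. Block $i$ of $\mu$ is then $\mathbf 1_{V_i^\perp}/(2K)$.

We analyse a modified experiment, in which the first $s_i$ samples of stratum $i$ are $e_{i,1},\dots,e_{i,s_i}$ and later samples are uniform on $V_i$. Given $V_i$, this conditions the first $s_i$ samples to be linearly independent. That event has probability at least $1-2^{-s_i}$. The two experiments thus differ by at most $0.01$ in total variation.

*The cost of reaching the top level.* Fix $i$. Condition on the method's randomness, on everything concerning the other strata, and on the basis of stratum $i$. Consider the *reference execution* in which $\theta_i=J$, stopped as soon as the method requests more than $sb^J$ samples in total from stratum $i$. Let $F_i$ be the event that it makes such a request. This event is independent of $\theta_i$.

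Let $n_t$ be the total requested from stratum $i$ through wave $t$ of the reference execution. Let $j_t$ be the largest $j\in\{0,\dots,J\}$ with $n_t>sb^j$, or $-1$ if there is none. On $F_i$, the sequence $j_t$ rises from $j_0=-1$ to $J$ in at most $r$ steps. Its positive increments $d_t$ therefore satisfy $\sum(d_t-1)\ge u$.

Consider a wave with $d_t\ge1$. If $\theta_i=j_{t-1}+1$, then $n_{t-1}\le s_i$. The actual execution then agrees with the reference execution through the request of wave $t$, and takes more than $sb^{j_t}$ samples from stratum $i$. These events are disjoint for different $t$, and each has probability at least $\frac12b^{-j_{t-1}-1}$. On $F_i$, the conditional expected number of samples from stratum $i$ is thus at least
$$\frac s2\sum_{t:\,d_t\ge1}b^{d_t-1}\ \ge\ \frac{sb}2\sum_{t:\,d_t\ge1}(d_t-1)\ \ge\ \frac{sbu}2.$$
Summing over the strata gives
$$\sum_i\mathbb P(F_i)\le\frac{2AB}{sbu}\le\frac K{10}.$$

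*Some stratum is missed.* Let $I$ consist of the $b^J$ strata with the smallest $\mathbb P(F_i)$. With probability at least $1-1/e$, some $i\in I$ has $\theta_i=J$. By independence, the probability that some $i\in I$ satisfies both $\theta_i=J$ and $F_i$ is at most $1/10$. So, with probability at least $0.53$, some stratum $i$ receives at most $s_i$ samples.

Condition on the levels, the method's randomness and its observations, and take the first such $i$. Then $V_i$ is uniform among the subspaces of dimension $2s_i$ that contain the observed vectors. There are at least two of these, and they give values of block $i$ at mutual distance $1/(2K)$. Hence the error is at least $1/(4K)$ with conditional probability at least $1/2$.

Put $H=20(J+1)Ks$. Since $\mathbb Es_i\le(J+1)s$, we have $\mathbb P(\sum_is_i>H)\le0.05$. In the original experiment, the error is therefore at least $1/(4K)$ and $\sum_is_i\le H$ with joint probability at least $0.265-0.01-0.05>1/5$. So some fixed population satisfies
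$$\sum_is_i\le H,\qquad\mathbb E\|\hat\mu-\mu\|\ge\frac1{20K}.\tag{8}$$

*The oracle.* Let $\lambda=\lfloor B/H\rfloor$. If $\lambda\ge1$, allocate $m_i=\lambda s_i$. The coordinates of block $i$ define only $4^{s_i}$ distinct functions on $V_i$. Hoeffding's inequality and $2K\le2^s$ give
$$\mathbb P\Big(\max_i\|\chi_{i,m_i}-\mu_i\|>\frac x{\sqrt\lambda}\Big)\le\min\Big(1,\sum_i2\cdot4^{s_i}e^{-2s_ix^2}\Big)\le\min(1,8e^{-2x^2}).$$
Integrating yields $\mathrm{OPT}(B)\le2/(K\sqrt\lambda)\le3\sqrt{H/B}/K$. The last bound also holds when $\lambda=0$, because $\mathrm{OPT}(B)\le1/K$.

Now (7) and (8) imply $1/40\le3G\sqrt{H/B}$. Since $H/B\le800(J+1)A/(bu)$ and $b\ge K^{1/J}/2$, the result follows. □

### 5.2. The Additive Term

The second construction uses rare events, which were the difficult case in the experiments of [10]. It works in every normed space and against any number of waves.

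**Theorem 5.2.** *For every integer $A\ge1$ there are an integer $L$ and a constant $c_A>0$, depending only on $A$, with the following property. Let $E$ and $p$ be arbitrary, $K\ge L$ and $B\ge\max(2K,L\bar p)$. For every method that takes at most $AB$ samples, there is a population on which*
$$\|\hat\mu-\mu\|_{L_p}\ge A\cdot\mathrm{OPT}(B)+c_A\frac{T(K+\bar p)}B.$$

*Proof.* The integer $L\ge1600A$ is chosen below. Put
$$k=\lfloor K/L\rfloor,\qquad w=\max(k,\bar p),\qquad q=\frac{Lw}{800AB}\le\frac1{800}.$$
Choose nonzero $v_1,\dots,v_k$ in the unit ball with $\varphi(v)\ge\frac34T(k)$.

Form $k$ disjoint groups of $L$ strata. Independently in each group $g$, choose a uniform *active* stratum and a uniform sign $\varepsilon_g$. A fraction $q$ of the active stratum equals $\varepsilon_gv_g$. All other data are zero, so $\mu=(q/K)\sum_g\varepsilon_gv_g$. Call a group *detected* once a nonzero value has been seen in it.

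*Few groups are detected.* We claim that, with probability at least $2^{-p}$, at most $k/100$ groups are detected.

Suppose first that $w=k$, and put $n_0=200AB/k$. At most $k/200$ groups receive more than $n_0$ samples. Consider an undetected group whose strata have so far received $n_1,\dots,n_L$ samples, with total at most $n_0$. The posterior probability that its $j$th stratum is active is
$$\frac{(1-q)^{n_j}}{\sum_{j'}(1-q)^{n_{j'}}}\le\frac1{L-qn_0}\le\frac2L.$$
The expected number of detections made in this situation is at most $2qAB/L=k/400$. By Markov's inequality there are at most $k/200$ of them with probability at least $1/2$, which proves the claim in this case.

Suppose instead that $w=\bar p$. Fix the method's randomness, and let $n_{gj}$ be its sample counts when every answer is zero. By the arithmetic–geometric mean inequality, the probability of no detection is
$$\prod_g\frac1L\sum_j(1-q)^{n_{gj}}\ge(1-q)^{AB/L}\ge e^{-\bar p/400}\ge2^{-p}.$$

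*The method's error.* Given the observations, the signs of the undetected groups remain independent and uniform. A symmetric random vector $Z$ satisfies $\|Z-a\|_{L_p}\ge\|Z\|_{L_p}$ for every constant $a$. On the event in the claim, Lemma 3.1 therefore bounds the conditional $L_p$ error below by
$$\frac qK\Big(\frac34T(k)-T(\lfloor k/100\rfloor)\Big)\ge\frac{q\,T(k)}{2K}.$$
Hence some fixed population in the family has
$$\|\hat\mu-\mu\|_{L_p}\ge\frac{q\,T(k)}{4K}.\tag{9}$$

*The oracle's error.* Give $m=\lceil B/(2k)\rceil$ samples to each active stratum and one to every other stratum. This uses at most $B$ samples. Put $\lambda=mq$ and $\lambda_0=L/(1600A)$, so that $\lambda\ge\lambda_0w/k\ge1$. The error is $(q/K)Z$, where
$$Z=\sum_g\zeta_g\varepsilon_gv_g$$
and the $\zeta_g$ are independent copies of $\mathrm{Bin}(m,q)/\lambda-1$. They are centred, and $\mathbb E\zeta_g^4\le4/\lambda^2$.

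Write $R=(k^{-1}\sum_g\zeta_g^4)^{1/4}$. Decomposing the coefficients into level sets and using Lemma 3.1,
$$\varphi((|\zeta_g|v_g)_g)\le\int_0^\infty T(\#\{g:|\zeta_g|>x\})\,dx\le\sqrt6\,T(k)\int_0^\infty\min\Big(1,\frac{R^2}{x^2}\Big)dx=2\sqrt6\,T(k)R.$$
Symmetrization now gives $\mathbb E\|Z\|\le C\,T(k)/\sqrt{\lambda_0}$.

Apply Lemma 3.3 to the individual samples, with $b=1/\lambda$ and $V=k/\lambda$. Since $p/\lambda\le\min(k,\bar p)/\lambda_0$, the second part of Lemma 3.1 yields
$$\|Z\|_{L_p}\le\mathbb E\|Z\|+C\Big(\sqrt{pk/\lambda}+p/\lambda\Big)\le\frac{C'\,T(k)}{\sqrt{\lambda_0}},$$
with $C'$ universal. Choose $L$ so that $AC'/\sqrt{\lambda_0}\le1/8$. Then (9) and $K\le2Lk$ give
$$\|\hat\mu-\mu\|_{L_p}-A\cdot\mathrm{OPT}(B)\ge\frac{q\,T(k)}{8K}\ge\frac{(w/k)\,T(k)}{12800\,AB}.$$
Finally $K+\bar p\le3Lw$, so subadditivity gives $T(K+\bar p)\le4L(w/k)T(k)$. □

## 6. Shapley Value Approximation

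Consider a game $v$ with player set $N$ of size $n\ge3$, with values in $[0,1]$ and $v(\emptyset)=0$. Grouping the terms of the Shapley formula by coalition size, as in [26], gives
$$\mathrm{Sh}(v)=\frac{v(N)}n\mathbf 1+\sum_{k=1}^{n-1}\ \mathop{\mathbb E}_{|S|=k}\Big[v(S)\Big(\frac{\mathbf 1_S}k-\frac{\mathbf 1_{N\setminus S}}{n-k}\Big)\Big].$$
The sum is a stratified mean with $K=n-1$ and $\tau_k=1$. Each sample costs one evaluation of $v$.

In the maximum norm we may take $D_k=1/k+1/(n-k)$, so $D\le2(1+\log n)$. For $p=1$, the sub-Gaussian maximal inequality gives $T(n)\le\sqrt{2n\log(2n)}$. For $B\ge n-1$, Theorem 4.5 therefore gives an unbiased estimate with
$$\mathbb E\max_i\big|\widehat{\mathrm{Sh}}_i-\mathrm{Sh}_i(v)\big|\le14\,\mathrm{OPT}(B)+C\,\frac{\sqrt n\,(\log n)^{3/2}}B.$$
It uses at most $96B+1$ evaluations, in $O(\log n)$ parallel batches. Here $\mathrm{OPT}(B)$ refers to this representation, sampled without replacement under the best allocation for the particular game.

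## 7. Discussion

For scalar data and $p=2$, one core vector gives each open stratum a share proportional to $\tau_i^2\hat\sigma_i^2/m_i$, where $\hat\sigma_i^2$ is the variance estimate from paired differences. These shares are proportional to the current sample sizes exactly when $m_i\propto\tau_i\hat\sigma_i$. Neyman allocation is thus the fixed point of sampling by these shares.

In a general norm, the method never predicts the effect of further samples. The core property ensures that, while the uncapped strata have a large error, most new effort goes to strata that the oracle samples more heavily. The cap limits how far any stratum can overshoot the oracle, and Theorem 5.1 shows that gradual growth is unavoidable in the worst case.

The results have three limitations.

- The constants, particularly the one in $\Lambda$, are large and have not been optimized.
- We count samples and waves, but not arithmetic. Evaluating $\Phi$ directly averages over exponentially many signs, although it has a closed form in Hilbert space when $p=2$.
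- The dimension in Theorem 5.1 is exponential in $B$. Such dimensions arise for uniform errors over rich function classes, but particular norms may need fewer waves. Theorem 5.2 has no such restriction.

## 8. Conclusions and Future Work

For bounded strata and an arbitrary norm, order $\log K$ waves suffice to compete with the best fixed allocation, up to constant factors in error and sample size and an additive term. This many waves are necessary in the worst case over norms. For equal weights and sampling with replacement, the additive term has optimal order $D\,T(K+\bar p)/B$ in each space, over the range of Theorem 5.2.

Two questions remain. The first is to characterize the spaces in which a bounded number of waves suffices. The second is to characterize those in which both constant factors can be brought arbitrarily close to one.
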